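# Concise Rationalization: The Size of the Inverse Equilibrium Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction of strategic behavior is strongly rational if, under every linear utility function, it has no more regret than the players' true behavior. Waugh, Ziebart and Bagnell characterized these predictions by the inverse correlated equilibrium (ICE) polytope. For swap regret, their description has $A^{\Theta(A)}$ constraints when players have $A$ actions. Their polynomial-size version based on internal regret loses a factor of $A$ in regret.

We show that, with $N$ players and $d$ features, $(NA)^{O(\min\{d,A\})}$ linear constraints describe the same polytope exactly. If regret may grow by a factor $\alpha$ and an additive $\epsilon$, the exponent falls to $O(1+\min\{d,A/\alpha,\epsilon^{-2}\})$. Each of these three terms is optimal up to a constant factor. The lower bounds are unconditional and hold even for semidefinite programs.

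## 1 Introduction

An observer of a market or a road network sees what the participants do, but seldom what they want. A cautious forecast should therefore be as stable as the real behavior under every preference the participants might hold. For such a principle to be usable, the forecasts that obey it must have a short description.

Waugh, Ziebart and Bagnell (2013) call this principle *strong rationality*. Their central theorem turns its infinitely many conditions into the ICE polytope, which has one block of convex constraints for each way a player can deviate. Correlated equilibrium, however, gives each player $A^A$ deviations. They offer two ways around this number. Keeping only single-action switches turns an $\varepsilon_0$-equilibrium into an $A\varepsilon_0$-equilibrium. Matching the regret features of every switch avoids that loss, but can discard strongly rational predictions. Neither retains the characterization.

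We strengthen their theorem by indexing constraints with utility functions instead of deviations. With $N$ players and $d$ features, $(NA)^{O(d)}$ well-chosen utilities enforce strong rationality exactly. In any dimension, even an infinite one, $(NA)^{O(1+\epsilon^{-2})}$ random utilities enforce it to within $\epsilon$. The description thus has polynomial size, with no factor of $A$, whenever either the dimension or the accuracy is fixed.

Most of our effort goes into showing that these exponents cannot be improved. Already with three players, the smallest exact linear or semidefinite description has worst-case size $A^{\Theta(\min\{d,A\})}$. When the dimension is unrestricted and errors $\alpha$ and $\epsilon$ are allowed, that size is $A^{\Theta(\min\{A/\alpha,\epsilon^{-2}\})}$, once this exponent exceeds a constant.

We first place these results among earlier work, then give the constructions, and finish with the lower bounds.

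## 2 Related Work

Three communities have studied parts of our problem.

In inverse game theory and imitation learning, the aim is to recover payoffs or policies. Kuleshov and Schrijvers (2015) compute utilities that rationalize a given equilibrium, and Barbara et al. (2026) estimate the set of such utilities. Tang et al. (2024) carry the regret criterion to Markov games. We know of no improvement on the ICE description itself, and of no lower bound on its size.

In computational geometry and robust optimization, strong rationality appears as containment of Minkowski sums, or as an inequality between sums of maxima. Counting the faces of such sums in fixed dimension goes back to Gritzmann and Sturmfels (1993). Enumerating extreme scenarios and splitting a sum into groups are familiar devices (Gorissen and den Hertog, 2013), and we use both. Containment is coNP-hard even for zonotopes (Kulmburg and Althoff, 2021). Closest to our lower bound in $d$ is the result of Froese et al. (2026) that deciding it for $n$ generators takes time $n^{\Omega(d)}$ under the Exponential Time Hypothesis. Eisenbrand et al. (2026) use Gaussian sampling to approximate zonotope containment within a factor $O(\sqrt{d/\log d})$. Our random tests are a dimension-free use of random circumscribed polytopes (see Böröczky, Fodor and Hug, 2009), and a facet counterpart of Sudakov's covering bound.

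The theory of extended formulations bounds the size of convex programs through matrix factorizations (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013). Lee, Raghavendra and Steurer (2015) derived semidefinite lower bounds from sum-of-squares lower bounds. OpenAI (2026) obtained exponential bounds for matching through a Fourier smoothing theorem, and Kothari and Lin (2026) obtained exponential bounds for constraint satisfaction. Our Lemma 5 is a binary version of OpenAI's argument and uses the same potential function. We prove it for completeness and do not claim it as new.

Our contribution is the tight trade-off for the ICE polytope. Its lower half rests on two new families of games, which encode a hard matrix within given budgets of actions, features and accuracy.

## 3 Preliminaries

### Notation

Throughout, $V$ is a real Hilbert space of dimension $d\le\infty$, logarithms are natural, and $t_+=\max\{t,0\}$. A finite-dimensional compact convex set $K$ has support function $h_K(w)=\max_{v\in K}\langle v,w\rangle$. Its **Gaussian width** is $\mathbb E\,h_K(g)$, where $g$ is a standard Gaussian vector in any finite-dimensional subspace containing $K$.

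### Game Theory

A game has $N$ players with finite action sets $A_i$, and $A=\max_i|A_i|\ge2$. Its outcomes form the set $\mathcal A=\prod_iA_i$. Player $i$ has known **features** $u_i:\mathcal A\to V$, scaled so that $\|u_i(a)\|\le1/2$. Under the **utility function** $w\in V$, it receives $\langle u_i(a),w\rangle$. We write $L=\log(NA)$.

A **deviation** for player $i$ is any map $f:A_i\to A_i$. Under a joint strategy $q\in\Delta_{\mathcal A}$, its regret features are
$$r_f(q)=\mathbb E_{a\sim q}\big[u_i(f(a_i),a_{-i})-u_i(a)\big].$$
Let $r_{i,x\to y}$ denote the regret features of the deviation that only replaces $x$ by $y$, so that $r_f=\sum_xr_{i,x\to f(x)}$. The **regret body** $R(q)$ is the convex hull of all the $r_f(q)$. It contains $0$, and its support function is the **swap regret**
$$\operatorname{Regret}(q|w)=\max_i\sum_{x\in A_i}\max_{y\in A_i}\langle r_{i,x\to y}(q),w\rangle.\tag{1}$$
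We call $q$ an **$\varepsilon_0$-correlated equilibrium** under $w$ if this is at most $\varepsilon_0$.

## 4 Strong Rationality in a Matrix Game

### 4.1 Formulations of the ICE Polytope

Fix the true behavior $\sigma\in\Delta_{\mathcal A}$ and a set $\mathcal K\subseteq V$ of possible utility functions. Unless we say otherwise, $\mathcal K=V$.

**Definition 1.** Let $\alpha\ge1$ and $\epsilon\ge0$. A prediction $q$ is **$(\alpha,\epsilon)$-rational** if
$$\operatorname{Regret}(q|w)\le\alpha\operatorname{Regret}(\sigma|w)+\epsilon\|w\|\qquad\text{for all }w\in\mathcal K.$$
It is **strongly rational** if it is $(1,0)$-rational.

In this notation, with $\mathcal K^*$ the dual cone, the theorem we improve reads as follows.

**Theorem 1** (Waugh, Ziebart and Bagnell, 2013, Theorem 3). *Let $\mathcal K$ be convex, contain $0$, and have non-empty relative interior. Then $q$ is strongly rational if and only if $r_f(q)\in R(\sigma)-\mathcal K^*$ for every deviation $f$.*

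We seek the shortest description that keeps both directions of this equivalence.

**Definition 2.** A **linear formulation** of size $S$ is a set $Q\subseteq\Delta_{\mathcal A}$ described, with auxiliary variables, by linear equations and $S$ linear inequalities. A **semidefinite formulation** has one $S\times S$ linear matrix inequality in place of the inequalities. We call $Q$ an **$(\alpha,\epsilon)$-ICE formulation** if it contains every strongly rational prediction and contains only $(\alpha,\epsilon)$-rational ones. It is **exact** if $(\alpha,\epsilon)=(1,0)$.

The constraint $q\in\Delta_{\mathcal A}$ is common to all formulations, including that of Theorem 1, and is not counted. Linear formulations are the diagonal case of semidefinite ones.

The size is governed by the exponent
$$\kappa=\min\left\{d,\ \frac A\alpha,\ \frac dL\log\Big(1+\frac{L}{d\epsilon^2}\Big)\right\}.\tag{2}$$
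The last term increases with $d$ toward $\epsilon^{-2}$. We read it as $\epsilon^{-2}$ when $d=\infty$, and as $\infty$ when $\epsilon=0$.

**Theorem 2.** *Every game and true behavior have a linear $(\alpha,\epsilon)$-ICE formulation of size $(NA)^{O(1+\kappa)}$. The implied constant is absolute.*

There is one construction for each term of (2). We describe them now and count their constraints in the Appendix.

### 4.2 Test Utilities

A **test** is a constraint $\operatorname{Regret}(q|w)\le\tau$ for a single $w$. By (1), it is expressed by at most $N(A^2+1)$ inequalities,
$$t_{ix}\ge\langle r_{i,x\to y}(q),w\rangle,\qquad\sum_xt_{ix}\le\tau.\tag{3}$$
One test therefore handles all deviations at once. In low dimension, few tests are needed.

**Lemma 1.** *Let $d<\infty$, and let $\mathcal K$ be a cone defined by $k\ge0$ homogeneous linear inequalities. There is a set $W\subseteq\mathcal K$ of size $(NA+d+k)^{O(d)}$ such that $q$ is strongly rational if and only if $\operatorname{Regret}(q|w)\le\operatorname{Regret}(\sigma|w)$ for all $w\in W$.*

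This covers both the standard and the positive ICE polytopes of Waugh et al. In high dimension, we draw the tests at random.

**Definition 3** (Sampled ICE Polytope). Let $U=\operatorname{span}R(\sigma)$, and let $W$ consist of independent standard Gaussian vectors in $U$. The constraints on $q\in\Delta_{\mathcal A}$ are
$$r_{i,x\to y}(q)\in U\quad\forall i,x,y,\qquad\operatorname{Regret}(q|g)\le\operatorname{Regret}(\sigma|g)\quad\forall g\in W.$$

The number of draws required is controlled by Gaussian width, and regret bodies are narrow.

**Lemma 2.** *Let $\epsilon>0$, and let $K$ be a compact convex set of Gaussian width at most $\omega$ in a space $U$ of dimension $1\le D<\infty$. Put*
$$\Xi=4D\Big(1+\frac{16\omega^2}{D\epsilon^2}\Big)^{D/2}.$$
*A set $W$ of $O(\Xi(D\log\Xi+\log(1/\delta)))$ independent standard Gaussian vectors in $U$ suffices for the following to hold with probability at least $1-\delta$. Every $v\in U$ with $\langle v,g\rangle\le h_K(g)$ for all $g\in W$ lies within distance $\epsilon$ of $K$.*

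**Lemma 3.** *The Gaussian width of $R(\sigma)$ is at most $\sqrt{2L}$.*

A union bound over deviations would give only $O(\sqrt{A\log A+\log N})$, which would save nothing. Random tests also let us drop the convexity assumption of Theorem 1, at a size still polynomial in that of the game.

**Corollary 1.** *For an arbitrary set $\mathcal K\subseteq V$ and $\epsilon>0$, there is a linear $(1,\epsilon)$-ICE formulation of size $(NA|\mathcal A|)^{O(1+\epsilon^{-2})}$.*

These four statements are proved in the Appendix.

### 4.3 Grouped Deviations

Split each $A_i$ into at most $\alpha$ non-empty groups, each of size at most $2A/\alpha+1$. Call a deviation **local** if the actions it changes all lie in one group.

**Lemma 4.** *For $\mathcal K$ as in Theorem 1, impose $r_f(q)\in R(\sigma)-\mathcal K^*$ for local $f$ only. These constraints hold for every strongly rational prediction, and they imply $(\alpha,0)$-rationality.*

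The first claim is Theorem 1. For the second, every $r_f(q)$ is a sum of at most $\alpha$ local terms. Each term has inner product at most $\operatorname{Regret}(\sigma|w)$ with $w\in\mathcal K$, and this bound is non-negative.

### 4.4 Maximum Entropy Prediction

Any of these polytopes can replace the original in maximum entropy estimation.

**Corollary 2.** *Let $\hat\sigma$ maximize the entropy $H$ over a linear $(\alpha,\epsilon)$-ICE formulation.*

1. *If $\sigma$ is an $\varepsilon_0$-correlated equilibrium under $w^*\in\mathcal K$, then $\hat\sigma$ is an $(\alpha\varepsilon_0+\epsilon\|w^*\|)$-correlated equilibrium under $w^*$.*
2. *Every strongly rational $q$, including $\sigma$, satisfies $\mathbb E_{a\sim q}[-\log\hat\sigma(a)]\le H(\hat\sigma)$.*
3. *If the formulation is exact, $\hat\sigma$ is the maximum entropy ICE prediction for swap regret.*

The second claim is first-order optimality in the direction $q-\hat\sigma$. The others restate Definition 2.

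## 5 Strong Rationality in Parameterized Matrix Games

Suppose nature first draws the game from a known distribution on a finite class $\mathcal G$, and regret is averaged over this draw. A prediction now gives a joint strategy for each game. A player who may deviate differently in every game has up to $A^{A|\mathcal G|}$ deviations, but our descriptions grow only polynomially with $|\mathcal G|$.

**Corollary 3.** *In this setting there is an exact linear ICE formulation of size $(|\mathcal G|NA+d)^{O(d)}$, and a linear $(1,\epsilon)$-ICE formulation of size $|\mathcal G|^{O(1)}(NA)^{O(1+\epsilon^{-2})}$.*

To see this, let $x$ in (1) and (3) range over pairs of a game and an action. The number of forms in the proof of Lemma 1, the bound on $\dim U$ and the cost of a test each grow by a factor of at most $|\mathcal G|$. The proof of Lemma 3 does not depend on how many values $x$ takes.

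## 6 Formulation Complexity

Auxiliary variables can shorten a description enormously, as (3) shows, and semidefinite constraints might shorten it further. Nevertheless, the exponent of Theorem 2 is the correct one.

**Theorem 3.** *Let $N=3$, let $\kappa$ be as in (2), and put $\kappa'=\min\{\kappa,d/L\}$.*

**(a)** *There are absolute constants $c,C>0$ with the following property. For all $A,d,\alpha,\epsilon$ with $\kappa'\ge C$, some game and true behavior admit no semidefinite $(\alpha,\epsilon)$-ICE formulation of size less than $A^{c\kappa'}$.*

**(b)** *For every $\alpha_0\ge1$ there are constants $c,C>0$ such that, when $\alpha\le\alpha_0$, the same holds with $\kappa$ in place of $\kappa'$.*

Both parts start from a system of parity equations that is far from satisfiable. In the games we build, a prediction holds one share of an assignment, and a utility function together with a deviation holds the other. The slack in the rationality constraint then measures how many equations the assignment violates. For (b), we store each variable's share as a point on a low-dimensional sphere. For (a), we use Gaussian payoffs that reward concentrated utility functions. The Appendix gives the details.

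Combining Theorems 2 and 3 gives the following.

**Corollary 4.** *For three players, the worst-case size of the smallest linear or semidefinite ICE formulation is as follows, whenever the quantity inside $\Theta$ exceeds a suitable constant.*

| Regime | Size |
|---|---|
| Exact | $A^{\Theta(\min\{d,A\})}$ |
| Fixed $\alpha$, all $d$ and $\epsilon$ | $A^{\Theta(\kappa)}$ |
| Unrestricted $d$, all $\alpha$ and $\epsilon$ | $A^{\Theta(\min\{A/\alpha,\epsilon^{-2}\})}$ |

In particular, when $d$ is unrestricted and $\epsilon=0$, a polynomial-size formulation that keeps every strongly rational prediction must lose a factor $\Omega(A)$ in regret.

## 7 Conclusion

Testing utility functions reduces the ICE description for swap regret from $A^{\Theta(A)}$ constraints to polynomially many, exactly for a fixed number of features and approximately for any number. The resulting exponents are optimal among all semidefinite formulations.

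Two questions remain. When $\alpha$ is unbounded and $d<\kappa L$, our upper and lower exponents may differ by a factor $O(\log A)$. Also, our formulations still have one variable for each outcome. It would be useful to know for which succinct games those variables can be eliminated as well.

## Appendix

### Proof of Lemma 1

Consider the linear forms $\langle r_{i,x\to y}(\sigma)-r_{i,x\to y'}(\sigma),\cdot\rangle$, the $d$ coordinates, and the $k$ forms defining $\mathcal K$. There are $M\le NA^3+d+k$ of them. By the standard count for hyperplane arrangements, they realize at most $\sum_{j\le d}2^j\binom Mj\le(2M+1)^d$ sign patterns.

Given $w\in\mathcal K$, take the cone of points at which each form is either zero or of the same sign as at $w$. This cone is pointed and lies in $\mathcal K$. Throughout it, the maximizing $y$'s in (1) for $\sigma$ at $w$ remain maximizers, so each player's regret is linear. Add $N-1$ inequalities saying that a player with the largest regret at $w$ still has the largest regret. On the resulting cone, $\operatorname{Regret}(\sigma|\cdot)$ is linear.

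At most $N(2M+1)^d$ cones arise, each with at most $2(M+N)^{d-1}$ extreme rays. Let $W$ contain a generator of each ray. Write $w=\sum_j\lambda_jw_j$, where $\lambda_j\ge0$ and the $w_j\in W$ lie in the cone of $w$. If $q$ passes the tests in $W$, sublinearity gives
$$\operatorname{Regret}(q|w)\le\sum_j\lambda_j\operatorname{Regret}(q|w_j)\le\sum_j\lambda_j\operatorname{Regret}(\sigma|w_j)=\operatorname{Regret}(\sigma|w).$$
The converse holds because $W\subseteq\mathcal K$. ∎

### Proof of Lemma 2

Let $v$ be farther than $\epsilon$ from $K$. Let $v_0$ be its nearest point in $K$, and put $e=(v-v_0)/\|v-v_0\|$. We claim that one Gaussian $g$ satisfies $\langle v,g\rangle>h_K(g)$ with probability at least $1/\Xi$. If $D=1$, every positive multiple of $e$ does, so assume $D\ge2$.

Write $g=te+\rho\theta$, where $\rho\ge0$, $\theta$ is a uniform unit vector orthogonal to $e$, and $t,\rho,\theta$ are independent. Since $\langle z-v_0,e\rangle\le0$ for $z\in K$, whenever $t>0$ we have
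$$h_K(g)-\langle v,g\rangle<-t\epsilon+\rho\,h_{K-v_0}(\theta).$$
Jensen's inequality in $t$ gives $\mathbb E\rho\cdot\mathbb Eh_{K-v_0}(\theta)\le\omega$, and $\mathbb E\rho\ge\sqrt{(D-1)/2}\ge\sqrt D/2$. As $h_{K-v_0}\ge0$, Markov's inequality gives $h_{K-v_0}(\theta)\le4\omega/\sqrt D$ with probability at least $1/2$.

It then suffices to have the independent event $t>\beta\rho$, where $\beta=4\omega/(\epsilon\sqrt D)$. This event puts $g/\|g\|$ in a cap whose projection onto $e^\perp$ is a ball of radius $(1+\beta^2)^{-1/2}$. Let $\Omega_D$ be the volume of the unit ball, so that $\Omega_D\le2\Omega_{D-1}$. The cap has probability at least
$$\frac{\Omega_{D-1}}{D\,\Omega_D}(1+\beta^2)^{-(D-1)/2}\ge\frac2\Xi,$$
which proves the claim.

The sets $\{g:\langle v,g\rangle>h_K(g)\}$ are preimages of homogeneous halfspaces under $g\mapsto(g,h_K(g))$. They therefore have VC dimension at most $D+1$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989), a sample of size $O(p^{-1}(D\log(1/p)+\log(1/\delta)))$ meets every such set of measure at least $p\le1/2$, with probability at least $1-\delta$. Take $p=1/\Xi$. ∎

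### Proof of Lemma 3

Let $\pi_{ix}$ be the probability that $\sigma$ recommends $x$ to player $i$. Then $r_{i,x\to y}(\sigma)=\pi_{ix}v_{ixy}$ with $\|v_{ixy}\|\le1$. For $\lambda>0$, convexity of the exponential gives
$$\exp\big(\lambda\,\mathbb E\operatorname{Regret}(\sigma|g)\big)\le\sum_i\sum_x\pi_{ix}\sum_y\mathbb E\exp(\lambda\langle v_{ixy},g\rangle)\le NA\exp(\lambda^2/2).$$
Take $\lambda=\sqrt{2L}$. ∎

### Proof of Theorem 2

If $\kappa=d$, then $d\le A$, and Lemma 1 with (3) gives size $(NA)^{O(d)}$.

If $\kappa=A/\alpha$, use Lemma 4 with $\mathcal K^*=\{0\}$. There are at most $NA^{2A/\alpha+2}$ local deviations. Each constraint $r_f(q)\in R(\sigma)$ costs at most $NA^2$ inequalities, because
$$R(\sigma)=\Big\{\sum_{i,x,y}\eta_{ixy}\,r_{i,x\to y}(\sigma):\ \eta\ge0,\ \ \sum_y\eta_{ixy}=\lambda_i\ \ \forall i,x,\ \ \sum_i\lambda_i=1\Big\}.$$

Otherwise, use the sampled ICE polytope. A strongly rational $q$ has $R(q)\subseteq R(\sigma)$ and so belongs to it. Let $D=\dim U\le\min\{d,NA^2\}$. If $D=0$, no tests are needed. If $D\ge1$, apply Lemmas 2 and 3 to $K=R(\sigma)$. With probability at least $1-\delta$, every feasible $q$ has all its $r_f(q)$ within $\epsilon$ of $R(\sigma)$, and so is $(1,\epsilon)$-rational. By Bernoulli's inequality and monotonicity in $D$,
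$$\Xi\le4D\Big(1+\frac L{D\epsilon^2}\Big)^{16D}\le4NA^2(NA)^{16\kappa}.$$
Taking $\delta=1/2$ completes the proof. ∎

### Proof of Corollary 1

Let $K_0$ be the convex hull of the at most $M=NA|\mathcal A|$ vectors $u_i(y,a_{-i})-u_i(a)$. It contains every $R(q)$. Put
$$K=\{v\in K_0:\langle v,w\rangle\le\operatorname{Regret}(\sigma|w)\ \ \forall w\in\mathcal K\}.$$
Then $q$ is strongly rational exactly when $R(q)\subseteq K$. The set $K$ is compact and convex, spans at most $M$ dimensions, and has Gaussian width at most $\sqrt{2\log M}$. Require $r_{i,x\to y}(q)\in\operatorname{span}K$, and impose the tests $\operatorname{Regret}(q|g)\le h_K(g)$ supplied by Lemma 2. As in the preceding proof, this is a $(1,\epsilon)$-ICE formulation, of size $M^{O(1+\epsilon^{-2})}$. ∎

### Tools for Theorem 3

**A hard system of equations.** We use the following theorem of Grigoriev (2001) and Schoenebeck (2008); see also Kothari et al. (2017, Theorem 1.2 and Remark 1.3). Fix an integer $C_0\ge2$. Draw $C_0n$ independent equations $z_{j_1}+z_{j_2}+z_{j_3}=\beta$ in $n$ variables over $\mathbb F_2$, with uniform distinct indices and uniform right-hand sides. There is $\gamma=\gamma(C_0)>0$ such that, with probability $1-o(1)$, some linear functional $\tilde{\mathbb E}$ on real functions of degree at most $2\gamma n$ satisfies:

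- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}P^2\ge0$ whenever $\deg P\le\gamma n$;
- $\tilde{\mathbb E}$ takes the value $1$ on the indicator of each equation.

Let $\chi_T$ denote the Fourier characters. Positivity on $(\chi_{T'}\pm\chi_{T''})^2$ gives $|\tilde{\mathbb E}\chi_T|\le1$ for $|T|\le2\lfloor\gamma n\rfloor$. We set $\tilde{\mathbb E}\chi_T=0$ for larger $T$.

Now fix $k\ge2$, and draw $E=k4^kn$ such equations with variables and right-hand sides in $\mathbb F_2^k$. Let $\operatorname{val}(z)$ be the fraction that $z$ satisfies. By Hoeffding's inequality and a union bound over the $2^{kn}$ assignments, with probability $1-o(1)$,
$$\operatorname{val}(z)\le\theta:=2^{1-k}\qquad\text{for all }z.\tag{4}$$
Each of the $k$ coordinates is a random system over $\mathbb F_2$. Take the tensor product of their functionals. A Kronecker product of positive semidefinite moment matrices is positive semidefinite. For all large $n$, we may therefore fix a system satisfying (4), and a functional on functions of the $kn$ bits, with
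$$\tilde{\mathbb E}1=\tilde{\mathbb E}\operatorname{val}=1,\qquad\tilde{\mathbb E}P^2\ge0\ \text{ if }\deg P\le\gamma n,\qquad|\tilde{\mathbb E}F|\le2^{kn}\|F\|_\infty\ \text{ for all }F.\tag{5}$$

**Splitting an assignment.** Fix $\ell\ge1$, and put $m=2^\ell-1$ and $\Sigma=(\mathbb F_2^\ell\setminus\{0\})^k$. A **key** $s\in((\mathbb F_2^\ell)^k)^n$ and a **labeling** $b\in\Sigma^n$ determine an assignment through their $kn$ inner products. Write $\operatorname{val}(s,b)$ for its value. Whether equation $e$ holds depends only on the restrictions $s_e$ and $b_e\in\Sigma^3$ to its variables. We accordingly speak of a triple $y\in\Sigma^3$ satisfying $e$ under $s$.

**Lemma 5.** *Let $0<\delta\le1/2$. Suppose a semidefinite formulation $Q$ of size $S$ contains a point $q_s$ for each key. Suppose also that each labeling has an affine function $\psi_b$, non-negative on $Q$, with $\psi_b(q_s)=1-\delta-\operatorname{val}(s,b)$ for all $s$. Then*
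$$S+|\mathcal A|+1\ge\frac{\delta^2}9\big(m^{\gamma/2}2^{-5k}\big)^n.$$

*Proof.* We first factor the slacks, following Gouveia, Parrilo and Thomas (2013). Merge $q\ge0$ into the matrix inequality. Restrict to the affine hull of the feasible set, and to the range of the matrix at a relative interior point. The system is then strictly feasible. Semidefinite duality writes $\psi_b$ as a non-negative constant plus the trace of the constraint matrix against a positive semidefinite matrix. Hence
$$\psi_b(q_s)=\operatorname{Tr}(X_sY_b),\qquad X_s,Y_b\succeq0\ \text{ of order }M\le S+|\mathcal A|+1.$$

Next we rescale, in the manner of Briët, Dadush and Pokutta (2015). Restrict to the range of $\sum_sX_s$. Apply a congruence, and its inverse transpose to the $Y_b$, so that a matrix of largest determinant in $\operatorname{conv}\{X_s\}$ becomes $I$. First-order optimality gives $\operatorname{Tr}X_s\le M$. Since $I$ is an average of the $X_s$, we also have $\operatorname{Tr}Y_b\le1$.

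For the rest of this proof, index the $kn$ inner products by $j$, and put $\zeta_j=(-1)^{\langle s_j,b_j\rangle}$. All averages over keys and labelings are uniform. Starting from $X^{(0)}=X_s$, we build matrices $X^{(j)}\succeq0$ that depend only on $b_1,\dots,b_j$ and $s_{j+1},\dots,s_{kn}$.

With the other arguments fixed, let $\hat X(y)=\mathbb E_{s_j}[(-1)^{\langle s_j,y\rangle}X^{(j-1)}]$. The mean of $X^{(j-1)}$ given $\zeta_j=\pm1$ is $G_\pm=\hat X(0)\pm\hat X(b_j)\succeq0$. Define
$$U=\frac{G_+^{1/2}+G_-^{1/2}}2,\qquad W=\frac{G_+^{1/2}-G_-^{1/2}}2,\qquad Z=[\,U\ \ m^{1/4}W\,],\qquad X^{(j)}=Z^{\mathsf T}Z.$$
Then
$$G_\pm=J_\pm^{\mathsf T}X^{(j)}J_\pm,\qquad\text{where }J_\pm=\begin{bmatrix}I\\ \pm m^{-1/4}I\end{bmatrix}.\tag{6}$$

Since $U^2+W^2=\hat X(0)$, we have $\|U^2\|_F\le\|\hat X(0)\|_F$. Moreover, $\hat X(b_j)=UW+WU$ and $U\pm W\succeq0$. A unit eigenvector $v$ of $W$ with eigenvalue $\lambda$ therefore satisfies $|v^{\mathsf T}\hat X(b_j)v|=2|\lambda|\,v^{\mathsf T}Uv\ge2\lambda^2$. Summing squares over an eigenbasis gives $\|W^2\|_F\le\frac12\|\hat X(b_j)\|_F$. As $\|X^{(j)}\|_F=\|U^2+\sqrt m\,W^2\|_F$, Parseval's identity yields
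$$\mathbb E_{b_j}\|X^{(j)}\|_F^2\le2\|\hat X(0)\|_F^2+\tfrac12\sum_{y\ne0}\|\hat X(y)\|_F^2\le2\,\mathbb E_{s_j}\|X^{(j-1)}\|_F^2.$$
We may thus fix $b$ with $\|X^{(kn)}\|_F\le2^{kn/2}M$.

Given $\zeta$, the $s_j$ are independent. Iterating (6) gives $\mathbb E[X_s|\zeta]=J^{\mathsf T}X^{(kn)}J$, where $J=\sum_Tm^{-|T|/4}\chi_TI_T$, $\chi_T=\prod_{j\in T}\zeta_j$, and each $I_T$ is a fixed isometric embedding. As functions of the assignment, then,
$$1-\delta-\operatorname{val}=\Big\|\sum_T\chi_TP_T\Big\|_F^2,\qquad P_T=m^{-|T|/4}(X^{(kn)})^{1/2}I_TY_b^{1/2}.$$
The terms with $|T|>\gamma n$ have total Frobenius norm at most $\tau=2^{5kn/4}m^{-\gamma n/4}\sqrt M$. The left side lies in $[0,1]$, so deleting these terms changes it by at most $2\tau+\tau^2$. What remains is a sum of squares of polynomials of degree at most $\gamma n$. By (5), $-\delta\ge-2^{kn}(2\tau+\tau^2)$. Hence $\tau\ge\delta2^{-kn}/3$, which gives the stated bound on $M$. ∎

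**Menu games.** Let $B=\lfloor A/2\rfloor$. A **menu** is a list of $B$ vectors, which we write as linear forms in $w$. Shorter lists are padded with zeros. Any collection of at most $A^2$ menus defines a three-player game with $A$ actions each:

- Players 2 and 3 have zero features. Their joint action names a menu, and unused joint actions name the zero menu.
- Player 1 has $B$ **options** and $A-B$ **defaults**. The features of option $y$ are the $y$th entry of the named menu. Defaults have zero features.

Suppose $q$ recommends only defaults to player 1, default $x$ having probability $\pi_x$. Let $\bar v_{xy}$ be the mean of the $y$th entry given $x$. Then
$$\operatorname{Regret}(q|w)=\sum_x\pi_x\big(\max_y\langle\bar v_{xy},w\rangle\big)_+.\tag{7}$$

We will use entries of norm at most $\Lambda/2$, and divide by $\Lambda$ to obtain the actual game. In the unscaled units, every $q$ in an $(\alpha,\epsilon)$-ICE formulation satisfies
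$$\langle r_f(q),w\rangle\le\alpha\operatorname{Regret}(\sigma|w)+\Lambda\epsilon\|w\|\qquad\text{for all }f,w.\tag{8}$$
Using fewer than $d$ dimensions is harmless, since regret depends only on the projection of $w$ onto the span of the features.

In both proofs below, we first choose a small constant $c_0$ and then a large constant $C$. The hypothesis then makes both $A$ and $n$ large. We begin with the simpler part.

### Proof of Theorem 3(b)

We may assume $d<\infty$, since otherwise $\kappa'=\kappa$ and part (a) applies. Fix $k$ with $\theta\le1/(4\alpha_0)$. Put
$$\ell=\Big\lfloor\frac{\log_2A}{10k}\Big\rfloor,\qquad n=\lfloor c_0\kappa\rfloor,\qquad d_0=\Big\lfloor\frac{d-1}n\Big\rfloor-1,\qquad u=\frac{nL}d.$$
Then $|\Sigma|\le2^{k\ell}\le A^{1/10}$, $E\le B$ and $d_0\ge d/(2n)$.

**Labels on a sphere.** By comparing volumes, the unit ball of $\mathbb R^{d_0}$ contains $|\Sigma|$ points at mutual distance at least $|\Sigma|^{-1/d_0}$. Lift them to the upper unit hemisphere. This gives unit vectors $\phi(y)\in\mathbb R^{d_0+1}$, for $y\in\Sigma$, with
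$$\langle\phi(y),\phi(y')\rangle\le1-\eta\ \text{ for }y\ne y',\qquad\eta:=\tfrac12|\Sigma|^{-2/d_0}\ge\tfrac12\exp(-u/2).$$

We claim that
$$10\epsilon\sqrt{n+1}\le\eta/8.\tag{9}$$
For $\epsilon>0$, put $\tau=L/(d\epsilon^2)$. By (2), $u\le c_0\log(1+\tau)$. Therefore
$$n\epsilon^2\exp(u)=\frac{u\exp(u)}\tau\le c_0\frac{\sqrt{1+\tau}\,\log(1+\tau)}\tau\le c_0,$$
and $c_0\le1/51200$ gives (9).

**The game.** A utility function is $w=(t,w_1,\dots,w_n)$, with $t\in\mathbb R$ and $w_j\in\mathbb R^{d_0+1}$. This uses at most $d$ dimensions. Define
$$F_{j,y}=\langle w_j,\phi(y)\rangle-t,\qquad P_j=\max\Big\{0,\ \max_yF_{j,y},\ \max_{y\ne y'}\tfrac12(F_{j,y}+F_{j,y'}+\eta t)\Big\}.$$

For each equation $e$ and each value of $s_e$, create a menu indexed by $y\in\Sigma^3$. Its entry is $\eta t/2+\sum_{j\in e}F_{j,y_j}$ if $y$ satisfies $e$ under $s$, and zero otherwise. The prediction $q_s$ draws $e$ uniformly, recommends default $e$, and names the menu $(e,s_e)$.

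For each $e$, the function $\theta\eta t_+/2+\sum_{j\in e}P_j$ is a maximum of at most $2(1+|\Sigma|^2)^3\le B$ linear forms. Make these forms a further menu. The true behavior $\sigma$ draws $e$ uniformly, recommends default $e$, and names this menu. By (7),
$$\operatorname{Regret}(\sigma|w)=\frac{\theta\eta}2t_++\frac1E\sum_e\sum_{j\in e}P_j.$$
There are at most $E(A^{3/10}+1)\le A^2$ menus. All entries have norm at most $\sqrt{12}$, so we may take $\Lambda=10$.

**Each $q_s$ is strongly rational.** Given $w$, let $b_j$ maximize $F_{j,y}$ over $y$. Always $F_{j,y}\le P_j$, and for $y\ne b_j$,
$$F_{j,y}\le\tfrac12(F_{j,y}+F_{j,b_j})\le P_j-\eta t/2.$$
Every entry of the menu $(e,s_e)$ other than entry $b_e$ is therefore at most $\sum_{j\in e}P_j$. Entry $b_e$ can exceed this bound only if $b_e$ satisfies $e$, and then by at most $\eta t_+/2$. Averaging over $e$ and using (4) gives $\operatorname{Regret}(q_s|w)\le\operatorname{Regret}(\sigma|w)$.

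**The slacks.** For a labeling $b$, let $w^b=(1,\phi(b_1),\dots,\phi(b_n))$. All the $P_j$ vanish there, so $\operatorname{Regret}(\sigma|w^b)=\theta\eta/2$. Let $f_b$ send each default $e$ to option $b_e$. By (8) and (9),
$$\psi_b(q)=\frac12-\frac2\eta\langle r_{f_b}(q),w^b\rangle$$
is non-negative on the formulation. Also $\psi_b(q_s)=\frac12-\operatorname{val}(s,b)$.

Since $m\ge A^{1/(10k)}/4$, Lemma 5 gives $S+A^3+1\ge A^{\gamma n/(40k)}/36$ for large $A$. When $C$ is large, this implies $S\ge A^{c\kappa}$ for some $c>0$ depending only on $\alpha_0$. ∎

### Proof of Theorem 3(a)

Take $k=23$, so that $\theta^{1/3}\le1/144$. Fix a constant $\ell$ with $m^{\gamma/2}\ge2^{5k+1}$. Then $|\Sigma|$ is an absolute constant. Put
$$n=\lfloor c_0\kappa'L\rfloor,\qquad D=E|\Sigma|^3,\qquad\lambda=3\sqrt{\log A},\qquad\beta=\frac D{4\lambda B}.$$
Our choice of $c_0$ and $C$ ensures that
$$L\le n\le D\le c_1\min\{d,\ AL/\alpha,\ L/\epsilon^2\},\tag{10}$$
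where $c_1>0$ is as small as we wish. In particular, $\alpha\beta\le\lambda/24$. The constants in $O(\cdot)$ below do not depend on $c_1$.

**Utility functions.** Consider vectors $w=(t,p)\in\mathbb R^{1+D}$, written as $p=(p_e)_e/\sqrt E$ with $p_e\in\mathbb R^{\Sigma^3}$. We work in the subspace where every $p_e$ sums to $t$, and where all equations containing a variable $j$ induce the same marginal $p_j\in\mathbb R^\Sigma$. Restricting a linear form to this subspace does not increase its norm.

A labeling $b$ gives a vector $w^b=(1,p^b)$ in which each $p_e$ is the point mass at $b_e$. It has $\|p^b\|=1$.

Fix a key $s$. Let $v_e$ be the sum of $p_e$ over the triples that violate $e$, and let $\bar v$ be the average of the $v_e$. Let $\mu_e$ be the $\ell_1$ norm of the negative part of $p_e$, and let $\mu$ be the root mean square of the $\mu_e$. We claim that
$$\|p\|\le t_++2\mu\qquad\text{and}\qquad\|p\|\le\frac t{12}+6\bar v+30\mu.\tag{11}$$
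The first bound follows from $\|p_e\|_1=t+2\mu_e$. For the second, note that $t\ge-\mu_e$ and $-\mu_e\le v_e\le t+\mu_e$. If $t\le0$, its right side is at least $2\mu$, and the first bound suffices. Otherwise, scale so that $t=1$.

Draw each $b_j$ independently from $\rho_j$, the normalized positive part of $p_j$. Variables in no equation may be labeled arbitrarily. For $j\in e$ and $y\in\Sigma^3$,
$$p_e(y)\le p_j(y_j)+\mu_e\le(1+\mu_e)\rho_j(y_j)+\mu_e\le\rho_j(y_j)+2\mu_e.$$
Let $\pi_e$ be the largest value of $\min_{j\in e}\rho_j(y_j)$ over satisfying triples $y$, or zero if there are none. The random labeling satisfies $e$ with probability at least $\pi_e^3$. By (4) and Jensen's inequality, the average of the $\pi_e$ is at most $1/144$.

A satisfying entry of $p_e$ is at most $\pi_e+2\mu_e$, and a violating entry is at most $v_e+\mu_e$. Both bounds are non-negative, so their sum bounds every entry. Hence
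$$\|p_e\|^2\le(\pi_e+v_e+3\mu_e)(1+\mu_e)+\mu_e^2\le\pi_e+v_e+5\mu_e+5\mu_e^2.$$
Put $X=\bar v+5\mu\ge4\mu$. Averaging gives $\|p\|^2\le1/144+X+5\mu^2\le(1/12+6X)^2$, which proves (11).

**Gaussian payoffs.** There are vectors $g_{xy}\in\mathbb R^D$, for $x,y\in[B]$, such that
$$\Big\|\sum_{x\in T}g_{x,f(x)}\Big\|\le\sqrt{|T|D}+|T|\lambda\qquad\text{for all }T\subseteq[B],\ f:T\to[B],\tag{12}$$
$$\frac1B\sum_x\max_y\langle g_{xy},p^b\rangle\ge\frac\lambda3\qquad\text{for all labelings }b.\tag{13}$$

To see this, draw them as independent standard Gaussians and use Gaussian concentration. An instance of (12) with $|T|=j\ge1$ fails with probability at most $\exp(-j\lambda^2/2)=A^{-4.5j}$, and there are at most $A^{2j}$ such instances. The left side of (13) is $B^{-1/2}$-Lipschitz, and its mean is at least $1.2\sqrt{\log A}$ for large $A$. Each instance of (13) therefore fails with probability at most $A^{-0.02B}$. There are $|\Sigma|^n\le\exp(c_1AL)$ labelings, so the total failure probability is below one.

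**The predictions.** Fix an integer $n_0=\Theta(L)$ small enough that $10^{n_0|\Sigma|^3}$ and $2^{3k\ell n_0}$ are at most $A^{1/4}$. Put $n_1=\lceil\sqrt{E/n_0}\rceil$. By (10), $n_1^2\le4E/n_0\le A$. Distribute the equations among the cells of an $n_1\times n_1$ array, with at most $n_0$ in each cell. We create two kinds of menus.

- For each $x\in[B]$, a menu whose $y$th entry is $2\langle g_{xy},p\rangle-\lambda t/3$.
- For each cell $I$ and each value of $(s_e)_{e\in I}$, a menu all of whose $B$ entries equal $-24\lambda(n_1^2/E)\sum_{e\in I}v_e$.

Entries of the first kind have norm $O(\sqrt D)$, by (10) and (12). Those of the second kind have norm at most $96\lambda\sqrt{D/n_0}=O(\sqrt D)$.

The prediction $q_s$ recommends a uniform default $x\in[B]$. With probability $1/2$ it names the menu of $x$. Otherwise it names the menu that $s$ selects for a uniform cell. Given $x$, the mean of the $y$th entry is
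$$\langle g_{xy},p\rangle-\lambda t/6-12\lambda\bar v.\tag{14}$$
By (11), this is at most $\langle g_{xy},p\rangle-2\lambda\|p\|+60\lambda\mu$. Apply (12) to the set of defaults that contribute a positive term to (7). We obtain
$$\operatorname{Regret}(q_s|w)\le\frac{\|p\|}B\max_{j\ge0}\big(\sqrt{jD}-j\lambda\big)+60\lambda\mu\le\beta\|p\|+60\lambda\mu\le\beta t_++61\lambda\mu.\tag{15}$$

**The true behavior.** We need $\operatorname{Regret}(\sigma|w)$ to dominate (15) everywhere and to equal $\beta$ at each $w^b$.

For each cell $I$ and each subset of its coordinates, take a $1/2$-net of the non-positive unit vectors supported on that subset. By the usual volume bound, at most $10^{n_0|\Sigma|^3}\le A^{1/4}$ vectors are needed per cell. Let $\nu_I$ be the Euclidean norm of the negative part of $p$ on $I$. If $\nu_I>0$, one of these vectors has inner product at least $\nu_I/2$ with $p$.

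For a row or column $\mathcal L$ of the array, let $M_{\mathcal L}$ be the positive part of the largest inner product of $p$ with a net vector from its cells. Then $\nu_I^2\le4M_{\operatorname{row}(I)}M_{\operatorname{col}(I)}$. Summing over cells,
$$\frac{\mu^2}{|\Sigma|^3}\le\sum_I\nu_I^2\le4\Big(\sum_{\text{rows}}M_{\mathcal L}\Big)\Big(\sum_{\text{columns}}M_{\mathcal L}\Big)\le\Big(\sum_{\mathcal L}M_{\mathcal L}\Big)^2.$$

With probability $1/2$, let $\sigma$ recommend one fixed default and name a menu with the single entry $2\beta t$. For each of the $2n_1$ rows and columns $\mathcal L$, let it recommend a separate default with probability $1/(4n_1)$. The menu it then names lists the net vectors of $\mathcal L$, multiplied by $244n_1\lambda|\Sigma|^{3/2}$. This menu has at most $A^{3/4}\le B$ entries, each of norm $O(\sqrt D)$. By (7),
$$\operatorname{Regret}(\sigma|w)=\beta t_++61\lambda|\Sigma|^{3/2}\sum_{\mathcal L}M_{\mathcal L}\ge\beta t_++61\lambda\mu.$$
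With (15), this shows that every $q_s$ is strongly rational. Since $p^b\ge0$, we also have $\operatorname{Regret}(\sigma|w^b)=\beta$.

In all, we have used at most $B+A^{5/4}+2n_1+1\le A^2$ menus and at most $D+1\le d$ dimensions. We may take $\Lambda=O(\sqrt D)$.

**The slacks.** By (10), $\sqrt2\Lambda\epsilon\le\lambda/24$ when $c_1$ is small. Inequality (8) then gives $\langle r_f(q),w^b\rangle\le\lambda/12$ throughout the formulation.

Let $f_b$ send each default $x\in[B]$ to an option attaining the maximum in (13). At $w^b$ we have $\bar v=1-\operatorname{val}(s,b)$. By (13) and (14),
$$\langle r_{f_b}(q_s),w^b\rangle=a_b-12\lambda\big(1-\operatorname{val}(s,b)\big),$$
where $a_b\ge\lambda/6$ does not depend on $s$. The affine function
$$\psi_b(q)=\frac{a_b-\lambda/12-\langle r_{f_b}(q),w^b\rangle}{12\lambda}$$
is therefore non-negative on the formulation, and $\psi_b(q_s)=1-\frac1{144}-\operatorname{val}(s,b)$.

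Lemma 5 gives $S+A^3+1\ge2^n/(9\cdot144^2)$. Since $n=\lfloor c_0\kappa'L\rfloor$ and $\kappa'\ge C$, we conclude that $S\ge A^{c\kappa'}$ for an absolute constant $c>0$. ∎
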